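# A TIGHT CUBIC BOUND ON THE PIVOTS NEEDED FOR PLANAR "LEAST-SQUARES" IMAGE REGISTRATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Two planar images of $k$ points each can be registered exactly by rotating one of them and following an optimal basis of the assignment problem. Zikan (1989) left open whether $O(k^2)$ pivots suffice. We show that they do not: the number needed in the worst case is $\Theta(k^3)$. For every large $k$ there are images on which *every* pivot rule needs at least $k^3/6000$ pivots. The same images force $\Omega(k^3)$ changes in any choice of optimal power diagrams. Conversely, the alternating basis rule, with symbolic tie-breaking, uses at most $k^2(k-1)$ pivots and $O(k^4)$ exact arithmetic operations. The rule matters: with a suitable numbering and starting basis, the least-index rule takes exponentially many pivots.

## 1. Background of the Problem

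We are given two lists of $k\ge2$ points in the plane, with no correspondence between them. The *least-squares registration problem* asks for a rotation, a scale factor, a translation, and a one-to-one matching that minimize the sum of squared distances between matched points.

Write the images as complex vectors $\mathbf A=(a_i)$ and $\mathbf B=(b_j)$. Let $\mathbf i$ be the imaginary unit and $\langle z,w\rangle=\operatorname{Re}(z\overline w)$. For each complex $r\neq0$ consider the assignment problem

$$\max\Big\{\sum_{i,j}\langle a_i,rb_j\rangle x_{ij}\;:\;\sum_i x_{ij}=1,\ \sum_j x_{ij}=1,\ x\ge0\Big\}.\tag{1-1}$$

Its solutions depend only on the argument of $r$. ZIKAN [11] showed that registration can be solved by moving $r$ once around the origin and collecting the optimal matchings with the parametric simplex method. Since (1-1) is highly degenerate, many pivots are *blocked*: they change the basis but not the matching. His report closes with the belief that the total number of pivots, blocked ones included, is quadratic in $k$, and leaves the question open. The journal version [12] reports $k^2$ pivots on average.

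General parametric assignment problems can have superpolynomially many breakpoints; see HRUBEŠ and YEHUDAYOFF [7]. Problem (1-1) is better behaved. BHATTACHARJEE, CAMPBELL, and SHOME [3] recently proved that $k(k-1)$ matchings suffice for a full turn, and that this is sharp. They obtain an $O(k^5)$ algorithm by solving separate assignment problems. Their theorem counts changes of the matching, but not blocked pivots.

We settle the worst-case question about pivots, and the answer is negative.

* For every large $k$, there is an open set of image pairs on which every pivot rule needs at least $k^3/6000$ pivots (Theorem 3.5). This is the main result. The rule may know the whole future and may choose the starting basis and the curve.
* A cubic lower bound persists if bases are replaced by optimal power diagrams (Corollary 3.6).
* For even $k\ge4$, the least-index rule, with a suitable numbering and starting basis, can make $2^{k/2}-2$ consecutive blocked pivots (Theorem 4.2).
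* The alternating basis rule, with symbolic tie-breaking, never needs more than $k^2(k-1)$ pivots (Theorem 5.1). This follows by applying the theorem of [3] to $k$ related pairs of images. It yields an exact algorithm with $O(k^4)$ arithmetic operations.

All results concern planar images of equal cardinality. We make no claim about average behavior.

## 2. On Bases and Blocked Pivots

Call the indices of $\mathbf A$ *rows* and those of $\mathbf B$ *columns*. The *score* of the edge $(i,j)$ is $\langle a_i,rb_j\rangle$. Given *potentials* $u_i,v_j$, its *slack* is

$$\sigma_{ij}=u_i+v_j-\langle a_i,rb_j\rangle.\tag{2-1}$$

Potentials are *optimal* if they minimize $\sum u_i+\sum v_j$ subject to $\sigma\ge0$. Adding a constant to $u$ and subtracting it from $v$ changes nothing; we call this a *shift*. Translating either image, or scaling it by a positive number, does not affect the optimal matchings or bases.

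A *basis* is a spanning tree $T$ of the complete bipartite graph on rows and columns. Requiring zero slack on $T$ determines potentials up to a shift. The basis is *optimal at $r$* if it contains a perfect matching and all slacks are nonnegative. Its potentials are then optimal.

Let $\gamma$ be a closed curve that winds once around the origin. A *sweep with $N$ pivots* is a sequence of bases $T_0,\dots,T_N$, each obtained from its predecessor by exchanging one edge, together with a division of $\gamma$ into $N+1$ consecutive closed arcs on which the respective bases are optimal. An arc may be a single point. Every complete run of the parametric simplex method is a sweep.

We need the following result only in Section 5.

**Theorem 2.1** ([3, Theorem 2]). *For all $k\ge2$ and $\mathbf A,\mathbf B\in\mathbb C^k$, with repeated points allowed, the convex hull of the numbers $\sum_i a_i\overline b_{\pi(i)}$, over all permutations $\pi$, has at most $k(k-1)$ vertices.*

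Mark the edges of a cycle $C$ alternately *plus* and *minus*, and put $\Delta_C=\sum_{(i,j)\in C}\pm a_i\overline b_j$. The potentials cancel around the cycle, so

$$\sum_{(i,j)\in C}\pm\sigma_{ij}=-\langle\Delta_C,r\rangle.\tag{2-2}$$

The images are in *general position* if

$$|\Delta_C|^2\ne0\ \text{ for all }C,\qquad \operatorname{Im}(\Delta_C\overline{\Delta_{C'}})\ne0\ \text{ for all }C\neq C'.\tag{2-3}$$

None of these real polynomials vanishes identically. For the first kind this is clear. For the second, $\Delta_C/\Delta_{C'}$ is a nonconstant rational function of the complex variables $a_i,\overline b_j$, so it is not always real. General position is therefore open and dense. Under (2-3), a basis has at most one nonbasic edge of zero slack at each $r\ne0$.

Now suppose that $r$ turns counterclockwise and the slack of an edge $e$ is about to become negative. This edge enters the basis $T$. Mark the cycle in $T+e$ so that $e$ is plus, and let $f$ be another edge of the cycle. By (2-2), the slack of $f$ in $T+e-f$ becomes positive beyond this point exactly when $f$ is minus. To preserve feasibility, one removes a minus edge of least flow. The pivot is blocked if this flow is zero.

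In general position the new basis is optimal on an arc of positive length. A *pivot rule* then only has to choose among the minus edges of least flow.

## 3. Forced Potentials and the Cubic Lower Bound

The construction has two parts. The first contains an arc and a tiny chain whose angular spacings differ slightly, as on a vernier scale. Its optimal potentials are unique up to a shift. As the image turns, the chain point of least potential runs along the chain $2n$ times.

The second part consists of $2n$ matched pairs, called probes. A spanning tree must attach every probe to something. We arrange that a probe can be attached only to the current chain point of least potential in one image or the other. All probes must therefore be reattached at each of about $2n^2$ steps.

Throughout this section $n$ is sufficiently large, and the constants in $O(\cdot)$ are absolute. Put

$$h=n^{-4},\quad \rho=n^{-6},\quad \varepsilon=n^{-16},\quad \eta=n^{-15},\quad \lambda=\Big(1+\frac1{4n^2}\Big)\rho^2.\tag{3-1}$$

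Both images consist of the following *sites*, repeated with the indicated multiplicities. Here $\gamma_\ell=\ell h(1-1/n)$.

| Name | Site | Multiplicity |
|---|---|---|
| pool | $o=\mathbf i$ | $6n$ |
| arc | $c_m=e^{\mathbf imh}$, $\;-n<m<2n$ | $3$ |
| chain | $d_0=0$, $\;d_\ell=d_{\ell-1}-\mathbf i\varepsilon e^{\mathbf i\gamma_\ell}$, $\;1\le\ell\le n$ | $2$ for $d_0$; $6n+2$ for $d_n$; otherwise $3$ |
| key | $p_0=\sqrt\lambda\,(1+\mathbf i)$ | $2$ |
| probes | $p_q=\rho(e^{q/n}+\mathbf ie^{-q/n})$, $\;q=\pm1,\dots,\pm n$ | $1$ |

Thus $k=26n$. We call the pool and arc sites *far*, and the key and probes *small*. Small sites have modulus less than $3\rho$, and chain sites have modulus at most $\eta$.

Take $r=-e^{\mathbf i\theta}$. The score of a row site $z$ and a column site $w$ is

$$S_\theta(z,w)=-\langle z,e^{\mathbf i\theta}w\rangle=S_{-\theta}(w,z).\tag{3-2}$$

The *test angles* are

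$$\theta(s,t)=\Big(s+\frac{t+1/2}{n}\Big)h,\qquad -n\le s<n,\quad 1\le t\le n-2,\tag{3-3}$$

where $s,t$ are integers. Note that $-\theta(s,t)=\theta(s',t')$ with $s'=-s-1$ and $t'=n-1-t$. By (3-2), each definition or statement has a *mirror*, obtained by replacing $(s,t)$ with $(s',t')$ and exchanging rows with columns.

Fix a test angle $\theta=\theta(s,t)$ and write $S=S_\theta$. We first describe a transportation plan from row sites to column sites. It contains the following shipments.

| Row site | Column sites | Amounts |
|---|---|---|
| $c_m$, $\;m\le s$ | $o$ | $3$ |
| $c_{s+\ell}$, $\;1\le\ell\le t$ | $d_{\ell-1},\ d_\ell$ | $2,\ 1$ |
| $c_{s+\ell}$, $\;t<\ell\le n$ | $d_{\ell-1},\ d_\ell$ | $1,\ 2$ |
| $c_m$, $\;m>s+n$ | $d_n$ | $3$ |
| $o$ | $d_n$ | $3(n+s+1)$ |
| $p_0$ | $d_t$ | $1$ |

The plan also contains the mirror of this table, and one unit from $p_q$ to $p_{-q}$ for each $-n\le q\le n$.

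**Lemma 3.1.** *The total at every row site and column site equals its multiplicity. The support of the plan is connected on the sites other than the probes.*

Proof: Each row site $c_m$ ships $3$. Column $d_0$ receives $2$. For $0<\ell<n$, column $d_\ell$ receives $1+2$, $1+1+1$, or $2+1$, according as $\ell<t$, $\ell=t$, or $\ell>t$. Column $d_n$ receives
$$2+3(n-1-s)+3(n+s+1)=6n+2.$$
Row $o$ ships $3(n+s+1)$ in the table and $3(n+s')$ in its mirror, for a total of $6n$. Row $p_0$ ships $2$, and each probe row ships $1$. The other totals are mirrors of these.

The rows $c_{s+1},\dots,c_{s+n}$ connect all chain columns. Rows $o$, $p_0$, and $c_m$ with $m>s+n$ are attached to these columns, and columns $c_m$ with $m\le s'$ are attached to row $o$. The remaining non-probe sites form the mirror of this connected set. The shipment from $p_0$ to $p_0$ joins the two sets. □

Next we define potentials $U$ on row sites and $V$ on column sites. Start with

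$$U(p_q)=V(p_{-q})=\tfrac12S(p_q,p_{-q}),\qquad -n\le q\le n.\tag{3-4}$$

On the chain columns put $V(d_t)=S(p_0,d_t)-U(p_0)$ and

$$V(d_\ell)-V(d_{\ell-1})=S(c_{s+\ell},d_\ell-d_{\ell-1})=\varepsilon\sin\frac{(\ell-t-1/2)h}{n}.\tag{3-5}$$

The last equality uses the first of the identities

$$S(c_m,d_\ell-d_{\ell-1})=\varepsilon\sin(mh-\gamma_\ell-\theta),\qquad S(o,d_\ell-d_{\ell-1})=\varepsilon\cos(\gamma_\ell+\theta).\tag{3-6}$$

Define
$$H(z)=\max_{0\le\ell\le n}\{S(z,d_\ell)-V(d_\ell)\}.$$
Since $U(p_0)=-\lambda\cos\theta$, $|\theta|\le n^{-3}$, and $n\varepsilon=\eta$, we have

$$V(d_\ell)=\lambda+O(\eta),\qquad H(z)=-\lambda+O(\eta)\quad(|z|\le1).\tag{3-7}$$

Put $U(o)=H(o)$, and $U(c_m)=H(c_m)$ for $m>s$. The mirror definitions give $U$ on the chain, $V(o)$, and $V(c_m)$ for $m>s'$. Finally, put

$$U(c_m)=S(c_m,o)-V(o)=\sin(\theta-mh)-V(o)\qquad(m\le s),\tag{3-8}$$

and define $V(c_m)$ for $m\le s'$ by the mirror formula.

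**Lemma 3.2.** *The maximum defining $H(z)$ is attained*

*(a) at $d_{\ell-1}$ and $d_\ell$, if $z=c_{s+\ell}$ and $1\le\ell\le n$;*

*(b) at $d_n$, if $z=o$, or if $z=c_m$ with $m>s+n$;*

*(c) only at $d_t$, with a margin of at least $n^{-21}/3$, if $|z|\le6\rho$.*

Proof: The $\ell$-th term of the maximum, less the preceding term, is
$$S(z,d_\ell-d_{\ell-1})-S(c_{s+\ell},d_\ell-d_{\ell-1}).$$
All angles in (3-6) are $O(n^{-3})$. Hence this increment has the sign of $m-s-\ell$ when $z=c_m$, and is positive when $z=o$. This proves (a) and (b).

If $|z|\le6\rho$, then by (3-5) the increment is positive for $\ell\le t$ and negative for $\ell>t$. Its absolute value is at least $\varepsilon(\sin(h/2n)-6\rho)\ge n^{-21}/3$. □

We need one more estimate. Call a pair of sites *remote* if one is far and the other small, or if they are $p_q,p_{q'}$ with $q+q'\ne0$. Then

$$S(z,w)\le-2\lambda-n^{-14}/3\qquad\text{for every remote pair.}\tag{3-9}$$

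Indeed, both coordinates of a small site are at least $\rho/e$, and a far site is within $O(n^{-3})$ of $1$ or $\mathbf i$. Their score is thus at most $-\rho/3$. In the second case,
$$\langle p_q,p_{q'}\rangle\ge2\rho^2\cosh\frac{q+q'}n\ge\rho^2(2+n^{-2})=2\lambda+n^{-14}/2,$$
and rotation by $\theta$ changes this product by only $O(\rho^2|\theta|)=O(\eta)$.

**Lemma 3.3.** *The potentials $U,V$ give zero slack to every shipment of the plan and nonnegative slack to every other pair. All their values are at least $-\lambda-O(\eta)$.*

Proof: The shipments have zero slack by the definitions, Lemma 3.2, and their mirrors.

We claim that $U(z)\ge H(z)$ for every row site. Equality holds for $o$ and for $c_m$ with $m>s$ by definition, and for $p_0$ by Lemma 3.2(c). On the chain and the remaining arc sites, $U$ is positive by the mirror of (3-7) and by (3-8), whereas $H$ is negative. On a probe, $U=-\rho^2+O(\eta)$. This exceeds $H$ because $\lambda-\rho^2=n^{-14}/4$.

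The claim and its mirror settle all pairs that involve a chain site. With (3-7), they also give the lower bound on the potentials.

It follows that any pair with score at most $-2\lambda-n^{-14}/3$ has positive slack. This covers the remote pairs. It covers two arc sites, and the pair $(o,o)$, whose scores are close to $-1$. It also covers $(c_m,o)$ for $m>s$, whose score is at most $-\sin(h/n)$, and the mirror pairs. Every remaining pair is a shipment. □

Spread each shipment evenly over the copies of its two sites. This gives a doubly stochastic matrix $x$ whose nonzero entries are at least $k^{-2}$. By Lemma 3.3, $x$ is optimal in (1-1).

We now allow the copies to separate. Call a pair of images *admissible* if it is obtained by moving each point of the construction a distance less than $n^{-27}$. Points keep the names of their sites.

**Lemma 3.4.** *Take any admissible pair and any optimal potentials at $\theta(s,t)$. Let $q\neq0$. An edge of zero slack can join row $p_q$ only to column $p_{-q}$ or to a copy of column $d_t$. It can join column $p_{-q}$ only to row $p_q$ or to a copy of row $d_{t'}$.*

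Proof: The scores differ from those above by at most $\xi=3n^{-27}$. Thus $x$ is within $2k\xi$ of optimal, and the slacks of the given potentials $u,v$ satisfy $\sum x_{ij}\sigma_{ij}\le2k\xi$. Every edge in the support of $x$ consequently has slack at most $2k^3\xi$.

By Lemma 3.1, any two non-probe vertices are joined in this support by a path of fewer than $2k$ edges. After a shift, therefore, $u,v$ agree with $U,V$ on all non-probe vertices to within $O(k^4\xi)=O(n^{-23})$.

The edges from a probe row to the chain have nonnegative slack, so its potential is at least $H(p_q)-O(n^{-23})$. The mirror statement holds for probe columns. Hence

$$u_i,\ v_j\ge-\lambda-O(\eta)\qquad\text{for all }i,j.\tag{3-10}$$

By (3-9), all remote pairs have positive slack. For row $p_q$ this leaves only column $p_{-q}$ and the chain. By Lemma 3.2(c), its slack to a copy of $d_\ell$, $\ell\ne t$, exceeds its slack to a copy of $d_t$ by at least $n^{-21}/3-O(n^{-23})>0$. This proves the first assertion. The second is its mirror. □

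**Theorem 3.5.** *For every sufficiently large $k$ there is a nonempty open set of pairs of $k$-point planar images on which every sweep has at least $k^3/6000$ pivots. The set contains pairs in general position. It also contains pairs whose points are distinct and have integer coordinates of $O(\log k)$ bits.*

Proof: First let $k=26n$ and take an admissible pair. A basis is connected, so for each $q\ne0$ it has an edge leaving the set $\{\text{row }p_q,\text{ column }p_{-q}\}$. If the basis is optimal at $\theta(s,t)$, Lemma 3.4 shows that this edge ends at a copy of column $d_t$ or row $d_{n-1-t}$. These $2n$ edges are distinct. By the same lemma, none belongs to a basis that is optimal at a test angle with a different value of $t$. Passing between two such bases takes at least $2n$ exchanges.

A curve winding once around the origin meets the $2n(n-2)$ test rays in cyclic order, possibly with additional visits in between. Consecutive test rays have different values of $t$. Every sweep therefore has at least
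$$2n\,\big(2n(n-2)-1\big)=(4-o(1))n^3$$
pivots.

For general $k$, put $n=\lfloor k/26\rfloor$. Add $k-26n$ row copies of $o$ and equally many column copies of $d_n$, and increase the shipment from $o$ to $d_n$ accordingly. The potentials and the support of the plan are unchanged, so the proof applies as before. The stated bound follows from $4/26^3>1/6000$.

The admissible pairs and their positive multiples form an open set, which meets the dense set (2-3). For the last assertion, choose distinct admissible points on the grid of mesh $n^{-28}$ and multiply by $n^{28}$. □

One might hope to escape this bound by using potentials that do not come from a basis. The usual geometric form of such potentials is a *power diagram*; see AURENHAMMER, HOFFMANN, and ARONOV [1]. It assigns a point $z$ of the plane to the columns maximizing
$$f_j(z)=\langle z,rb_j\rangle-v_j.$$
Two columns are *adjacent* if their cells are two-dimensional and share an edge.

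**Corollary 3.6.** *Take an admissible pair with distinct points, and choose arbitrary optimal potentials at each test angle. The total number of adjacencies created between consecutive power diagrams is $\Omega(k^3)$.*

Proof: Fix $\theta(s,t)$. Let $a$ be the row point $p_q$, $q\neq0$, and let $j^*$ be column $p_{-q}$. Consider the segment $z=\mu a$, $1\le\mu\le2$.

Any other far or small column $j$ has positive slack to $a$ and, by (3-9), a smaller score with $a$ than $j^*$ has. The edge from $a$ to $j^*$ has slack $O(k^3\xi)$, which is less than the slack of any remote pair by (3-9) and (3-10). Hence $f_j<f_{j^*}$ on the whole segment. Among chain columns only copies of $d_t$ can be maximal there, by Lemma 3.2(c).

At $\mu=2$, (3-10) gives $f_{j^*}\le-4\rho^2+\lambda+O(\eta)$, which is below the value $-\lambda+O(\eta)$ of the copies of $d_t$. At $\mu=1$, $f_{j^*}$ is within $O(k^3\xi)=O(n^{-24})$ of the maximum. Extend the segment back to $\mu=1-n^{-11}$. The scores of $a$ are $O(\rho)$, and those with the chain are $O(\rho\eta)$, so the preceding exclusions persist. Meanwhile $f_{j^*}$ gains $(2-o(1))n^{-23}$ on the chain and becomes maximal.

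At some point of the extended segment, therefore, the maximum is attained by $j^*$ and some copies of $d_t$, and by no other column. The point $b_{j^*}$ is outside the convex hull of these copies. So its cell is two-dimensional there and shares an edge with the cell of one of them.

For each fixed $s$, at least $2n(n-2)$ different adjacencies thus occur as $t$ varies. By planarity at most $3k$ are present in any one diagram. Summing over the $2n$ values of $s$ gives at least $(4-o(1))n^3$ creations. □

## 4. An Exponential Run of the Least-Index Rule

The *least-index rule* of BLAND [4] numbers the edges once and removes the first eligible one. Long runs of blocked pivots are known for general networks; see CUNNINGHAM [6]. We show that they survive the restriction to planar least-squares costs. The doubling pattern is that of KLEE and MINTY [9] and ZADEH [10]. The task is to realize it with points in the plane.

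Let $k=2m+2$, $m\ge1$. A *node* $N$ consists of a row point $a_N$ and a column point $b_N$, joined by its *diagonal* edge. Layer $0$ has one node, denoted by both $P_0$ and $Q_0$. Each layer $\ell=1,\dots,m$ has two nodes $P_\ell,Q_\ell$. Layer $m+1$ has the single node $Z=P_{m+1}$.

For a node $N$ in layer $\ell+1$, its *lower edge* is (row $N$, column $P_\ell$), and its *upper edge* is (row $Q_\ell$, column $N$).

**Lemma 4.1.** *There are points and potentials $u^0,v^0$ with the following slacks at $r=1$: zero on diagonal and lower edges, $3^\ell$ on the upper edges of layer $\ell+1$, and more than $3^{m+2}$ on all other edges. With the earlier layers fixed, one can take $|a_Z|=R$ arbitrarily large and $b_Z=\mathbf ia_Z+O(1)$.*

Proof: Give layer $0$ zero points and potentials. Put $\omega=e^{2\pi\mathbf i/3}$. We choose rapidly increasing radii $R_\ell$ and take
$$a_{P_\ell}=\mathbf iR_\ell\omega^\ell,\quad a_{Q_\ell}=R_\ell\omega^\ell,\quad b_{P_\ell}=-R_\ell\omega^\ell+O(1),\quad b_{Q_\ell}=-\mathbf iR_\ell\omega^\ell+O(1).$$
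The constants may depend on earlier layers.

Suppose that layers $0,\dots,\ell$ are fixed. Let $N$ be a new node and $R=R_{\ell+1}$. Define
$$u_N^0=\langle a_N,b_{P_\ell}\rangle-v^0_{P_\ell},\qquad v_N^0=\langle a_N,b_N\rangle-u_N^0.$$
The upper edge has the required slack exactly when
$$\langle a_N-a_{Q_\ell},b_N\rangle=3^\ell+u_N^0-u^0_{Q_\ell}.$$
The leading term of $b_N$ is perpendicular to $a_N$, so it misses this equation by $O(R)$. A correction of size $O(1)$ makes the equation exact. Both new potentials are then $O(R)$.

The slack from row $N$ to an old column $j$ is $\langle a_N,b_{P_\ell}-b_j\rangle+O(1)$. The slack from an old row $i$ to column $N$ is $\langle a_{Q_\ell}-a_i,b_N\rangle+O(1)$.

Among $-1,-\mathbf i,0$, the point $-1$ is the unique maximizer in each of the directions $\omega$ and $\mathbf i\omega$. Equivalently, among $1,\mathbf i,0$, the point $1$ is the unique maximizer in the directions $-\omega$ and $-\mathbf i\omega$. Provided $R_\ell$ was chosen large enough, the two slacks therefore tend to infinity with $R$ whenever $j\ne P_\ell$ and $i\ne Q_\ell$. (For $\ell=0$ there is nothing to check.) The edges between two different new nodes have slack $R^2+O(R)$. A sufficiently large $R$ completes the step. □

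**Theorem 4.2.** *For every even $k\ge4$ there are planar images in general position, a numbering of the edges, and a basis optimal at $r=1$, from which the least-index rule makes at least $2^{k/2}-2$ consecutive blocked pivots.*

Proof: Use the points of Lemma 4.1 and let $r=1+\mathbf i\tau/R^2$, where $0\le\tau\le3^{m+1}$. Potentials with zero diagonal slack can be written as
$$u_N=u^0_N+y_N,\qquad v_N=\langle a_N,rb_N\rangle-u_N,\qquad y_{P_0}=0.$$
Compared with $r=1$, the diagonal score of $Z$ changes by $-\tau+O(\tau/R)$, and every other score by $O(\tau/R)$. For the moment, omit the terms $O(\tau/R)$.

Put $W_\ell=3^\ell+y_{Q_\ell}-y_{P_\ell}$. For $N\ne Z$ in layer $\ell+1$, the lower and upper edges have nonnegative slack exactly when $y_{P_\ell}\le y_N\le y_{P_\ell}+W_\ell$. Write $y_N=y_{P_\ell}+\beta_NW_\ell$ with $0\le\beta_N\le1$. Then

$$W_0=1,\qquad W_\ell=3^\ell+(\beta_{Q_\ell}-\beta_{P_\ell})W_{\ell-1}.\tag{4-1}$$

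By induction, $0<W_\ell<3^{\ell+1}/2$. The two edges of $Z$ require
$$y_{P_m}\le y_Z\le y_{P_m}+W_m-\tau.$$
All $y_N$ lie in $[0,3^{m+1}]$. Thus every edge that is not diagonal, lower, or upper keeps a positive slack.

A *corner* is a choice of all $\beta_N$ in $\{0,1\}$. It selects one edge for each node of layers $1,\dots,m$. Start at $\tau=0$ with the corner that minimizes $W_m$. The starting basis consists of its edges, the diagonal edges, and the lower edge of $Z$. When $\tau$ reaches $W_m$, the upper edge of $Z$ enters.

From then on, the two edges of $Z$ impose $W_m=\tau$. By (4-1), $W_m$ is affine in each $\beta_N$ separately. Removing the selected edge of $N$ therefore gives a basis that remains optimal as $\tau$ grows exactly when flipping $\beta_N$ strictly increases $W_m$. By Section 2, these edges are precisely the minus edges of zero flow. (The two edges of $Z$ have the same sign on the cycle.) After such a pivot, $\beta_N$ moves to its other bound. The other edge of $N$ then enters, with no tie, since all $W_\ell$ are positive.

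Number the lower and upper edges by their nodes, in the order $P_1,Q_1,P_2,Q_2,\dots$. The rule repeatedly flips the first $\beta_N$ whose flip increases $W_m$. We claim that this procedure takes $L_\ell=2^{\ell+1}-2$ flips to move $W_\ell$ from its minimum to its maximum, and that the same holds for decreasing it from maximum to minimum.

The claim is trivial for $\ell=0$. At the minimum of $W_\ell$, the coefficient in (4-1) is $-1$ and $W_{\ell-1}$ is maximal. The rule first drives $W_{\ell-1}$ to its minimum. It then flips $\beta_{P_\ell}$. The coefficient is now zero, so earlier layers have no effect, and $\beta_{Q_\ell}$ is flipped next. Finally $W_{\ell-1}$ is driven back to its maximum. The decreasing case is the same with the coefficient going from $1$ to $-1$. Thus $L_\ell=2L_{\ell-1}+2$, as claimed.

Each of the $L_m=2^{k/2}-2$ flips begins with a blocked pivot. These pivots occur at distinct positive values of $\tau$, and each has a unique entering edge whose slack is strictly decreasing. The same run therefore occurs when the omitted terms are restored with $R$ large, and after a sufficiently small perturbation into general position. □

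## 5. The Algorithm

Root every basis at column $1$. A basis containing a perfect matching is *alternating* if every other column is matched to its parent. The row matched to the root is then a leaf, and every other row has exactly one child, its partner. These are the bases of BARR, GLOVER, and KLINGMAN [2], a case of the strongly feasible bases of CUNNINGHAM [5].

**ALGORITHM**

STEP 1: *Center both images, and perturb them symbolically into general position.*

STEP 2: *Find an alternating basis that is optimal at $r=1+\mathbf i$.*

STEP 3: *Move $r$ counterclockwise around the square with corners $\pm1\pm\mathbf i$, pivoting so that the basis stays alternating.*

STEP 4: *Among the matchings $\pi$ encountered, return one that maximizes $|\sum_i a_i\overline b_{\pi(i)}|$ for the unperturbed centered images.*

We describe the steps and then count the work.

**Step 1.** Use $(\mathbf A+\zeta\mathbf A',\mathbf B+\zeta\mathbf B')$, where $(\mathbf A',\mathbf B')$ is in general position and $\zeta>0$ is infinitesimal. The expressions (2-3) become polynomials in $\zeta$ with nonzero leading coefficients. Every comparison below asks for the sign of a polynomial in $\zeta$ of bounded degree, and so costs $O(1)$ operations.

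Here is an explicit choice. Take the $4k$ real coordinates of $(\mathbf A',\mathbf B')$ to be $(33k^2)^{w_t}$, where
$$w_t=t+Kt^2+K^2t^3+K^3t^4,\qquad K=4(4k)^4+1,\qquad 1\le t\le4k.$$
A sum of four $w_t$ determines the first four power sums of its indices, and hence the indices. Each expression (2-3) is a nonzero quartic form with integer coefficients of total absolute value at most $32k^2$. Its monomials become distinct powers of $33k^2$, and the highest outweighs the rest. Repeated squaring computes the coordinates in $O(k\log k)$ operations.

**Step 2.** Obtain an optimal matching and optimal potentials by the Hungarian method. Start a tree with column $1$ and its partner. Lower the potentials of all outside rows, and raise those of all outside columns equally, until an outside row has zero slack to a column of the tree. Attach this row and its partner, and repeat. The step takes $O(k^3)$ operations.

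**Step 3.** Let $(i,j)$ be the entering edge. There are three cases.

(a) *Row $i$ is not the leaf, and $j$ is not its descendant.* Remove the edge from $i$ to its parent. It is a minus edge of zero flow. The subtree of $i$ now hangs from $j$, and the matching is unchanged.

(b) *Column $j$ is a descendant of $i$.* The minus edges are the matching edges on the path from $i$ to $j$. Switch the matching around the cycle, and remove the first of these edges.

(c) *Row $i$ is the leaf.* The minus edges are $(i,1)$ and the matching edges on the path from the root to $j$. Switch the matching around the cycle, and remove the first old matching edge of that path.

In (b) and (c), the part of the path below the removed edge is reversed, so each of its columns is again matched to its parent. Thus all three cases are legal pivots that preserve the alternating property.

**Step 4.** Letting $\zeta\to0$ turns the run into a sweep for the original images, because optimality of a basis is a closed condition. Suppose that $z^*\ne0$ has the largest modulus among all sums $\sum_i a_i\overline b_{\pi(i)}$. Any matching that is optimal in the direction $z^*$ has sum $z^*$, so the sweep finds one. As in [11], this matching is an optimal registration, with rotation and scale $z^*/\|\mathbf B\|^2$. If all sums vanish, every matching is optimal.

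**Theorem 5.1.** *For any two planar images of $k\ge2$ points each, the algorithm makes at most $k^2(k-1)$ pivots. It can be implemented with $O(k^4)$ exact arithmetic operations and comparisons.*

Proof: By Step 1 we may assume general position. For each column $j$, let $\mathbf B^{(j)}$ be $\mathbf B$ with $b_j$ replaced by $b_1$. In particular $\mathbf B^{(1)}=\mathbf B$.

An alternating basis $T$ determines a matching $M_j(T)$ between $\mathbf A$ and $\mathbf B^{(j)}$. Each row on the path from the root to $j$ is assigned to its parent column, with the first such row taking the new copy of $b_1$. All other rows keep their partners. If $T$ is optimal, give the new copy the potential $v_1$. All slacks are then nonnegative, and they vanish on $M_j(T)$. Hence *all $k$ matchings $M_j(T)$ are optimal for their respective problems.*

Let $z_j(T)$ be the sum of $a\overline b$ over the pairs of $M_j(T)$. Each basis of the run is optimal on an arc of positive length. So $z_j(T)$ is a vertex of the polygon of Theorem 2.1 for $(\mathbf A,\mathbf B^{(j)})$, and it maximizes $\langle z,r\rangle$ there. During one turn it changes at most $k(k-1)$ times.

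A pivot of type (b) or (c), with cycle $C$, changes $z_1$ by $\pm\Delta_C\ne0$. There are at most $k(k-1)$ such pivots. A pivot of type (a) changes $z_j$ by $\pm\Delta_C$ for every column $j$ of the moved subtree. If $q\ge1$ denotes the number of these columns, then

$$\sum_{\text{pivots of type (a)}}q\ \le\ (k-1)\cdot k(k-1).\tag{5-1}$$

The total number of pivots is at most $k(k-1)+k(k-1)^2=k^2(k-1)$.

For the operation count we charge work to the moved subtree, as in the parametric shortest path method of KARP and ORLIN [8]. Along a side of the square, potentials and slacks are affine in a parameter $\tau$. Keep, for each row, the earliest time at which one of its slacks becomes negative. The next entering edge is then found in $O(k)$ operations.

Consider a pivot of type (a), and let $\sigma(\tau)$ be the old slack of the entering edge. We subtract $\sigma(\tau)$ from the potentials of the $q$ moved rows and add it to those of the $q$ moved columns. The times of the moved rows are recomputed from scratch. For any other row, only its slacks to moved columns change, and they decrease at all later times. Its new time is therefore the minimum of its old time and $q$ new candidates. The pivot costs $O(qk)$, and (5-1) gives a total of $O(k^4)$.

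After each of the other $O(k^2)$ pivots, and at each corner of the square, recompute everything in $O(k^2)$ operations. Steps 1, 2, and 4 cost $O(k^3)$. □

Theorems 3.5 and 5.1 together show that the least number of pivots in a sweep, maximized over all pairs of $k$-point planar images, is $\Theta(k^3)$.
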